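\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{tikz}
\usetikzlibrary{arrows}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof that self-consistent journal ranking \\ depends on the level of aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
Zudem ist es ein Irrtum zu glauben, da{\ss} die Strenge in der Beweisf\"uhrung die Feindin der Einfachheit w\"are.\footnote{``\emph{Besides, it is an error to believe that rigour in proof is the enemy of simplicity.}''}
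\begin{flushright}
(David Hilbert: \emph{Mathematische Probleme})
\end{flushright}

\begin{abstract}
\noindent
A theorem of Csat\'o states that a scoring procedure for journals cannot be both self-consistent and invariant to aggregation. We prove it by contracting a pentagon to a square and then to a triangle. Self-consistency is applied twice instead of five times, and transitivity of the ranking is not needed. The argument also closes a gap in the original proof, which takes strict preferences to survive aggregation although the axiom guarantees this only for weak ones. On problems without self-citations, five journals are the fewest for which the axioms, as stated, conflict.

\medskip\noindent
\emph{Keywords}: journal ranking; self-consistency; aggregation; impossibility

\medskip\noindent
\textbf{\emph{MSC} class}: 91A80, 91B14

\medskip\noindent
\textbf{\emph{JEL} classification number}: C44, D71
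\end{abstract}

\section{Introduction}

A table of citations can be turned into a ranking of journals in many ways, and axioms help to choose among them. Some lists of axioms single out a method, as in \citet{PV2004} and \citet{Demange2014}. Others admit no method at all, as in \citet{Serrano2004}.

\citet[Theorem~4.1]{Csato2019c} gives a result of the second kind with only two axioms. Invariance to aggregation says that a journal ranked at least as high as another remains so when two further journals merge. Self-consistency, due to \citet{CS1997}, rewards both better citation records and stronger competitors. The two are incompatible, even on balanced, unweighted, loopless, and extremal problems.

The only earlier proof known to us is the original one. It applies self-consistency three times to a cycle of four journals, following \citet[Theorem~3.1]{Csato2019a}, and combines the results by transitivity to get a strict preference. It then carries this preference through a merger, and applies self-consistency twice more to show that the same pair must be ranked equally. The middle step asks more than the axiom provides: as formally defined, invariance to aggregation allows a strict preference to become an indifference.

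Our proof follows a weak preference instead. The initial preference comes for free from the symmetry of a pentagon. One application of self-consistency passes it to another pair of journals, and a second one refutes it. The price is a fifth journal and a second merger, and the restricted domain is retained. The fifth journal cannot be saved, because the axioms as stated turn out to be compatible on loopless problems with at most four journals. If the aggregation axiom is strengthened to preserve strict preferences, our argument works with four journals, too.

Several ingredients are Csat\'o's. Our square is the one in \citet[Example~4.1]{Csato2019c}, and the comparison we make in it is the one in step c) of his proof. A reflection of this square is used in \citet[Theorem~3.1]{Csato2019a}. Deductions of the same two types as ours appear, for a different purpose, in \citet[Proposition~3.1]{Csato2019b}. What we add is the pentagon and the contraction of the square along the edge \emph{opposite} to the one contracted in the original proof. Together they make the other comparisons unnecessary. No earlier result is assumed.

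Sections~\ref{Sec2} and~\ref{Sec3} recall the model and the axioms. Section~\ref{Sec4} contains the proof, followed by a discussion of its sharpness, and Section~\ref{Sec5} concludes.

\section{The journal ranking problem} \label{Sec2}

We work in the model of \citet{Csato2019c}. A \emph{journal ranking problem} $(N,C)$ has a finite set of journals $N=\{J_1,\dots,J_n\}$ and a nonnegative matrix $C=[c_{ij}]$, where $c_{ij}$ measures the citations of $J_i$ by $J_j$. Its \emph{matches matrix} is $M=[m_{ij}]=C+C^\top$.

A \emph{scoring procedure} $f$ assigns a real rating $f_i(N,C)$ to every journal of every problem. Within a given problem, we write $J_i\succeq J_j$ if $f_i\ge f_j$, and $J_i\succ J_j$ if $f_i>f_j$.

A problem is called
\begin{itemize}
\item \emph{balanced} if all row sums of $M$ are equal;
\item \emph{unweighted} if every entry of $M$ is $0$ or $1$;
\item \emph{loopless} if the diagonal of $C$ is zero;
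\item \emph{extremal} if $c_{ij}\in\{0,m_{ij}/2,m_{ij}\}$ for all $i,j$.
\end{itemize}
We say that $J_i$ \emph{beats} $J_j$ if $c_{ij}=1$ and $c_{ji}=0$, and that they \emph{draw} if $c_{ij}=c_{ji}=0.5$.

\section{The two axioms} \label{Sec3}

Both properties are taken in the form given by \citet{Csato2019c}.

\subsection{Invariance to aggregation}

\begin{definition}
\emph{Merger}: Merging two different journals $J_i$ and $J_j$ replaces them by a single journal $J_{i\cup j}$ with
\[
c_{k,i\cup j}=c_{ki}+c_{kj} \qquad\text{and}\qquad c_{i\cup j,k}=c_{ik}+c_{jk} \qquad (k\ne i,j).
\]
Citations between $J_i$ and $J_j$ are discarded, and citations among the other journals are unchanged. We only merge in loopless problems, and then $c_{i\cup j,i\cup j}=0$.
\end{definition}

\begin{axiom} \label{AxIA}
\emph{Invariance to aggregation} ($IA$): If $J_k\succeq J_\ell$ in a problem, and two journals other than $J_k$ and $J_\ell$ are merged, then $J_k\succeq J_\ell$ in the resulting problem.
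\end{axiom}

\subsection{Self-consistency}

\begin{definition}
\emph{Competitor set}: In an unweighted problem, the competitors of $J_i$ are indexed by $S_i=\{k: m_{ik}=1\}$.
\end{definition}

\begin{axiom} \label{AxSC}
\emph{Self-consistency} ($SC$): Let $J_i$ and $J_j$ be different journals of a problem $(N,C)$. Suppose that $C=\sum_p C^{(p)}$ is a finite sum of citation matrices of unweighted problems, and that there are bijections $g^{(p)}:S_i^{(p)}\to S_j^{(p)}$ between the corresponding competitor sets such that
\begin{equation} \label{EqSC}
c^{(p)}_{ik}\ge c^{(p)}_{j,g^{(p)}(k)}
\qquad\text{and}\qquad
f_k(N,C)\ge f_{g^{(p)}(k)}(N,C)
\end{equation}
for all $p$ and all $k\in S_i^{(p)}$. Then $J_i\succeq J_j$. If, in addition, at least one inequality in \eqref{EqSC} is strict, then $J_i\succ J_j$.
\end{axiom}

The impossibility proof uses only the decomposition with a single term. In that case the axiom pairs each competitor of $J_i$ with a competitor of $J_j$, and asks whether $J_i$ always has at least as good a result against at least as strong a journal.

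\section{The incompatibility of the axioms} \label{Sec4}

The proof takes place on three cycles, each obtained from the previous one by a merger.

\begin{figure}[htbp]
\centering
\caption{The problems of Example~\ref{Ex}. A plain edge is a draw, and an arrow points from a journal to the one it beats.}
\label{Fig}
\medskip
\begin{tikzpicture}[>=triangle 45, j/.style={draw,circle,minimum size=10mm,inner sep=0pt}]
\node[j] (a1) at (0,4) {$J_1$};
\node[j] (a2) at (2.6,4) {$J_2$};
\node[j] (a3) at (0,2) {$J_3$};
\node[j] (a4) at (2.6,2) {$J_4$};
\node[j] (a5) at (1.3,0.4) {$J_5$};
\draw (a3) -- (a1) -- (a2) -- (a4);
\draw[->] (a3) -- (a5);
\draw[->] (a4) -- (a5);
\node at (1.3,5.1) {(a) The pentagon};

\node[j] (b1) at (5.2,4) {$J_1$};
\node[j] (b2) at (7.8,4) {$J_2$};
\node[j] (b3) at (5.2,2) {$J_3$};
\node[j] (b4) at (7.8,2) {$J_{4\cup5}$};
\draw (b3) -- (b1) -- (b2) -- (b4);
\draw[->] (b3) -- (b4);
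\node at (6.5,5.1) {(b) The square};

\node[j] (c1) at (11.7,4) {$J_{1\cup2}$};
\node[j] (c3) at (10.4,2) {$J_3$};
\node[j] (c4) at (13,2) {$J_{4\cup5}$};
\draw (c3) -- (c1) -- (c4);
\draw[->] (c3) -- (c4);
\node at (11.7,5.1) {(c) The triangle};
\end{tikzpicture}
\end{figure}

\begin{example} \label{Ex}
The \emph{pentagon} has journals $J_1,\dots,J_5$. The pairs $\{J_1,J_2\}$, $\{J_1,J_3\}$, and $\{J_2,J_4\}$ draw, both $J_3$ and $J_4$ beat $J_5$, and there are no other citations. Merging $J_4$ and $J_5$ gives the \emph{square}. Merging $J_1$ and $J_2$ in the square gives the \emph{triangle}.

Each of the three problems is a cycle of draws and wins (Figure~\ref{Fig}), so it is balanced, unweighted, loopless, and extremal.
\end{example}

\begin{theorem} \label{Theo}
No scoring procedure satisfies both $IA$ and $SC$, even if the axioms are imposed only on balanced, unweighted, loopless, and extremal problems with at most five journals.
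\end{theorem}

\begin{proof}
Suppose that $f$ satisfies both axioms. The exchange of indices $1\leftrightarrow2$, $3\leftrightarrow4$ leaves the pentagon unchanged, so we may assume that $J_2\succeq J_1$ in the pentagon. (Otherwise, make this exchange in the two mergers and in the steps below.)

\begin{enumerate}
\item[\emph{a})] \emph{The square.} Here $J_2\succeq J_1$ by $IA$. Journal $J_1$ draws with $J_2$ and $J_3$, while $J_2$ draws with $J_1$ and $J_{4\cup5}$. If $J_3\succ J_{4\cup5}$, then $SC$ with the bijection $2\mapsto1$, $3\mapsto 4\cup5$ would give $J_1\succ J_2$. Hence $J_{4\cup5}\succeq J_3$.

\item[\emph{b})] \emph{The triangle.} Here $J_{4\cup5}\succeq J_3$ by $IA$. Both journals draw with $J_{1\cup2}$, and $J_3$ beats $J_{4\cup5}$. Thus $SC$ with the bijection $1\cup2\mapsto1\cup2$, $4\cup5\mapsto3$ gives $J_3\succ J_{4\cup5}$, a contradiction. \qedhere
\end{enumerate}
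\end{proof}

The rest of this section shows what can and cannot be dispensed with. None of it is needed for Theorem~\ref{Theo}.

\begin{remark}
The proof never chains two preferences. It therefore applies unchanged to any rule that assigns to each problem a complete and reflexive relation $\succeq$, transitive or not. For this, read the weak and strict comparisons of ratings in \eqref{EqSC} as $\succeq$ and its asymmetric part.
\end{remark}

\begin{remark}
$SC$ offers two grounds for a strict preference: a stronger competitor, used in step \emph{a}), and a better result, used in step \emph{b}). Every proof has to use both. Without the first, the citation count $f_i=\sum_k c_{ik}$ satisfies the two axioms. Without the second, a constant rating does.
\end{remark}

Nor can the pentagon be replaced by a smaller loopless problem. To see this, we break ties in the citation count by the strength of the competitors, a device in the spirit of \citet{Katz1953} and of the generalised row sum \citep{Chebotarev1994}.

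\begin{proposition} \label{Prop}
On the loopless problems with at most four journals, some scoring procedure satisfies both $IA$ and $SC$.
\end{proposition}

\begin{proof}
Let $s_i=\sum_k c_{ik}$. Put $f=s$ if $n\le3$, and $f=(I-\varepsilon M)^{-1}s$ if $n=4$. Here $\varepsilon>0$ is chosen for each problem so small that the inverse exists and $s_k>s_\ell$ implies $f_k>f_\ell$. This is possible because $(I-\varepsilon M)^{-1}s\to s$ as $\varepsilon\to0$.

$IA$ requires nothing of a merger in a problem with $n\le3$, since at most one journal is left untouched. If $n=4$, then $f_k\ge f_\ell$ implies $s_k\ge s_\ell$. Merging the other two journals does not change $s_k$ and $s_\ell$, which become the new ratings. So $IA$ holds.

Now let $J_i$ and $J_j$ satisfy the hypothesis of $SC$. Counting the competitors, and summing \eqref{EqSC} over $p$ and $k$, we get
\[
\sum_k m_{ik}=\sum_k m_{jk}, \qquad s_i\ge s_j, \qquad (Mf)_i\ge(Mf)_j .
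\]
If some inequality in \eqref{EqSC} is strict, so is one of the last two. For $n=4$, both conclusions of $SC$ follow from $f=s+\varepsilon Mf$.

For $n\le3$, we have $f_i=s_i\ge s_j=f_j$. As there are no loops, the equality above gives $m_{ih}=m_{jh}$ for the third journal $J_h$, if it exists. Consequently,
\[
(Mf)_i-(Mf)_j=m_{ij}(s_j-s_i)\le0 .
\]
A strict inequality in \eqref{EqSC} therefore forces $s_i>s_j$, that is, $f_i>f_j$.
\end{proof}

In particular, no contradiction between Axioms~\ref{AxIA} and~\ref{AxSC} can be derived from the two problems of \citet[Example~4.1]{Csato2019c} alone. The argument given there is valid when $IA$ is also taken to preserve strict preferences, as its informal description suggests. Our proof covers this reading without the extra journal.

\begin{remark}
Suppose that mergers preserve $\succ$ as well as $\succeq$. Consider the square with $J_{4\cup5}$ renamed $J_4$, and its mirror image, in which $J_4$ beats $J_3$. Merging $J_3$ and $J_4$ turns both into the same problem, in which we may assume $J_2\succeq J_1$ by symmetry. Then $J_2\succeq J_1$ in the square, too, since $J_1\succ J_2$ would have been preserved. From here, steps \emph{a}) and \emph{b}) give the contradiction with at most four journals, on the same restricted domain.
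\end{remark}

\section{Conclusions} \label{Sec5}

The conflict between the two axioms comes down to two comparisons. A win separates two journals that are otherwise alike, and their order in turn separates the journals that drew with them. In the pentagon, either $J_3$ or $J_4$ can be made the winner, according to which of them absorbs $J_5$. The order of $J_1$ and $J_2$ would thus be decided by a merger in which they take no part.

This proves Csat\'o's theorem under the stated form of invariance to aggregation and on the original restricted domain. For that form of the axiom, five journals are necessary and sufficient in the absence of self-citations. We have not determined whether four suffice when self-citations are allowed.

\begin{thebibliography}{99}

\bibitem[Chebotarev(1994)]{Chebotarev1994}
Chebotarev, P. (1994). Aggregation of preferences by the generalized row sum method. \emph{Mathematical Social Sciences}, 27(3):293--320.

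\bibitem[Chebotarev and Shamis(1997)]{CS1997}
Chebotarev, P. and Shamis, E. (1997). Constructing an objective function for aggregating incomplete preferences. In Tangian, A. and Gruber, J., editors, \emph{Constructing Scalar-Valued Objective Functions}, volume 453 of \emph{Lecture Notes in Economics and Mathematical Systems}, pages 100--124. Springer.

\bibitem[Csat\'o(2019a)]{Csato2019a}
Csat\'o, L. (2019a). An impossibility theorem for paired comparisons. \emph{Central European Journal of Operations Research}, 27(2):497--514. Numbering as in arXiv:1612.00186.

\bibitem[Csat\'o(2019b)]{Csato2019b}
Csat\'o, L. (2019b). Some impossibilities of ranking in generalized tournaments. \emph{International Game Theory Review}, 21(1):1940002. Numbering as in arXiv:1701.06539.

\bibitem[Csat\'o(2019c)]{Csato2019c}
Csat\'o, L. (2019c). Journal ranking should depend on the level of aggregation. \emph{Journal of Informetrics}, 13(4):100975. Statements and numbering as in arXiv:1904.06300.

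\bibitem[Demange(2014)]{Demange2014}
Demange, G. (2014). A ranking method based on handicaps. \emph{Theoretical Economics}, 9(3):915--942.

\bibitem[Katz(1953)]{Katz1953}
Katz, L. (1953). A new status index derived from sociometric analysis. \emph{Psychometrika}, 18(1):39--43.

\bibitem[Palacios-Huerta and Volij(2004)]{PV2004}
Palacios-Huerta, I. and Volij, O. (2004). The measurement of intellectual influence. \emph{Econometrica}, 72(3):963--977.

\bibitem[Serrano(2004)]{Serrano2004}
Serrano, R. (2004). The measurement of intellectual influence: the views of a sceptic. Working Paper 2004-02, Department of Economics, Brown University.

\end{thebibliography}

\end{document}
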